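\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{\mathrm{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\DTV}[2]{\mathrm{D}_{\mathrm{TV}}(#1,#2)}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}
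\newcommand{\Walk}{\textnormal{\textsc{Walk}}}
\newcommand{\Tree}{\textnormal{\textsc{Tree}}}
\newcommand{\Scan}{\textnormal{\textsc{Scan}}}
\DeclareMathOperator{\diag}{diag}

\title{Almost-linear time samplers for matroid independent sets\\ with arbitrary external fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sample a weighted independent set of a matroid with $n$ elements and rank $r$, up to inverse polynomial error, in time $\widetilde{O}(n+r^{1+o(1)})$ for every choice of weights.
The matroid is accessed only by inserting or deleting one element and testing independence.
The previous bound was $\widetilde{O}(n\min\{1+\lambda_{\max},r\})$, where $\lambda_{\max}$ is the largest weight.
Our bound also holds for weighted bases, and it yields an almost-linear time sampler for connected spanning subgraphs with arbitrary failure probabilities.
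\end{abstract}

\section{Introduction}

Consider a matroid $\cM=([n],\cI)$ of rank $r\ge1$ with set of bases $\cB$.
External fields $\lambda\in\R^n_{>0}$ define two distributions:
\begin{align*}
  \forall S\in\cI,\quad \mu_{\cM,\lambda}(S)\propto\prod_{i\in S}\lambda_i,
  \qquad\qquad
  \forall B\in\cB,\quad \mu_{\cB,\lambda}(B)\propto\prod_{i\in B}\lambda_i .
\end{align*}
Both can be sampled by down-up walks that mix in a near-linear number of steps \cite{ALOV19,CGM21,ALOVV21}.
A step, however, has to select a random element of a circuit or a cocircuit.
The direct implementation with an independence oracle therefore takes $\widetilde O(nr)$ time in total \cite{ALOVV21}.

Chen, Guo, Zhang, and Zou \cite[Theorem 1]{CGZZ24} implemented the step by rejection sampling.
They sample $\mu_{\cM,\lambda}$ to within total variation distance $\eps$ in expected time
\[
  O\big((1+\lambda_{\max})\,n\log(n/\eps)\,(\log n+t_{\mathcal O})\big),
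\]
where $\lambda_{\max}=\max_i\lambda_i$ and $t_{\mathcal O}$ is the cost of an oracle call.
This is near-linear for bounded fields, but it gains nothing once $\lambda_{\max}\ge r$, and it does not cover bases.
In the setting of network reliability, they asked whether the linear dependence on the fields can be improved.
To our knowledge, $\widetilde O(n\min\{1+\lambda_{\max},r\})$ has remained the best published bound for general matroids. It is quadratic in the worst case.

We remove the dependence on the fields altogether, at the price of a factor that is subpolynomial in the rank.
Write $\ell:=2+\log(n/\eps)$.

\begin{theorem}\label{thm:main}
There is an algorithm that, given the independence oracle of a rank-$r$ matroid $\cM=([n],\cI)$, fields $\lambda\in\R_{>0}^n$ and $\eps\in(0,1)$, outputs a random $S\in\cI$ with $\DTV{\mu_{\cM,\lambda}}{S}\le\eps$ in expected time
\begin{align}\label{eq:time}
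  \ell^{O(1)}\Big(n+r\cdot 2^{O(\sqrt{\log r\,\log\ell})}\Big)(1+t_{\mathcal O}).
\end{align}
The implied constants are absolute.
\end{theorem}

For $\eps=n^{-O(1)}$ and polylogarithmic $t_{\mathcal O}$, this is $\widetilde O(n+r^{1+o(1)})$.
For every $\gamma\in(0,1]$, the bound \eqref{eq:time} is at most $(n+r^{1+\gamma})\,\ell^{O(1/\gamma)}(1+t_{\mathcal O})$, so it is near-linear whenever $r\le n^{1-\Omega(1)}$.
We do not know whether the subpolynomial factor is needed for larger ranks.
The power of $\ell$ is large and we have not optimised it. For small $\lambda_{\max}$, the sampler of \cite{CGZZ24} remains faster.

\begin{remark}\label{rem:model}
We work in the model of \cite[Remark 2]{CGZZ24}; see \cite{BMNT23} for a systematic study of such dynamic oracles.
The algorithm keeps a single set, inserts or deletes one element at a time, and asks whether the current set is independent.
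Thus $t_{\mathcal O}$ may be the amortized cost of any data structure for these three operations.
Arithmetic and drawing a uniform real number take unit time.
If assembling a query were free, one could find a random element of a circuit with $O(\log r)$ queries by binary search, as in \cite{CLSSW19}.
Those queries require about $r$ updates per step, so they do not give a fast sampler.
\end{remark}

Theorem~\ref{thm:main} is deduced in Section~\ref{sec:ind} from the corresponding result for bases, which is proved in Section~\ref{sec:algo}.

\begin{theorem}\label{thm:bases}
With the same input and within the same expected time \eqref{eq:time}, one can output a random $B\in\cB$ with $\DTV{\mu_{\cB,\lambda}}{B}\le\eps$.
\end{theorem}

The algorithm alternates between two reductions.
A block down-up walk divides the rank by a parameter $D$, using $\widetilde O(D)$ recursive calls.
Then \emph{domain sparsification} shrinks the ground set to a size near-linear in the new rank.
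Recursions that alternate splitting and sparsification are familiar from sampling spanning trees \cite{DKPRS17}, where Laplacian solvers identify the important edges.
For a general matroid we have to identify the important elements with the oracle alone.

The sparsification walk that we use is a variant of a known one.
Anari and Derezi\'nski \cite{AD20} analysed it for matroids of rank $k$ with domains of size about $k^2$.
Anari, Liu, and Vuong \cite{ALV22} reached size $\widetilde O(k)$ for strongly Rayleigh distributions.
From \cite{ALV22} we take the idea that small marginals improve entropy contraction, and that a martingale keeps the marginals small along a localization process (see also \cite{CE22}).
Two obstacles remain.
First, \cite{ALV22} uses negative correlation, which fails for matroids.
Second, on $m$ elements it spends $\widetilde O(m/k)$ recursive calls estimating marginals, which would cancel the entire gain of our recursion.

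For the first obstacle, we show that the walk either converges or exposes elements whose sampling rates are too low.
The second is the crux: these elements must be found with only polylogarithmically many recursive calls.
We construct $k$ random hyperplanes such that an important element has a fair chance of lying outside one of them.
Membership in all the hyperplanes is preserved under taking spans.
Hence only $\widetilde O(k)$ elements need a real test, and the others are classified by one greedy pass.

As an application, consider the distribution behind all-terminal network reliability.
For a connected graph $G=(V,E)$ and failure probabilities $p\in(0,1)^E$, let $\mu^{\mathrm{NR}}_{G,p}$ be the law of the set of failed edges, conditioned on the surviving edges forming a connected spanning subgraph.
The sampler in \cite[Corollary 3]{CGZZ24} takes time $\widetilde O(|E|/(1-p_{\max}))$.

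\begin{corollary}\label{cor:rel}
Let $G$ be a connected graph with $m$ edges. For every $p\in(0,1)^E$ and $\eps\ge m^{-O(1)}$, one can sample $\mu^{\mathrm{NR}}_{G,p}$ to within total variation distance $\eps$ in expected time $m\cdot2^{O(\sqrt{\log m\log\log m})}$.
\end{corollary}

\begin{proof}
As in \cite{CGZZ24}, this distribution is $\mu_{\cM,\lambda}$ for the co-graphic matroid with $\lambda_e=p_e/(1-p_e)$.
Dynamic connectivity \cite{WN13} supports the operations of Remark~\ref{rem:model} in amortized time $O(\log^2|V|)$.
Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Preliminaries}

Logarithms are natural unless a base is shown. For a vector $z$ and a set $S$, let $z^S:=\prod_{f\in S}z_f$.

\subsection{Matroid}

An \emph{instance} $\cN$ is a matroid of rank $k\ge1$ on a set $E$ of size $m$, together with weights $w\in\R_{>0}^E$.
Its distribution is $\mu(B)=w^B/Z(\cN)$ over bases $B$, with marginals $\mu_f:=\Pr[f\in B]$.
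We write $\cN/I$ for the contraction of an independent set $I$.
Loops are deleted whenever an instance is created.

All our instances are reweighted minors of the input matroid.
While working on a minor, we keep the contracted set inside the data structure.
Contracting $I$ and undoing this then cost $O(|I|)$ operations.
Deleting loops costs $O(m)$ operations, and finding a maximum-weight basis greedily costs $O(m\log m)$.

Suppose that $\cN$ is the restriction of a larger weighted matroid to a spanning set $E$.
An element $f\notin E$ of the larger matroid is an \emph{outside element}, and its \emph{odds} are
\[
  \rho_f(\cN):=\frac{w_f}{Z(\cN)}\sum_{I\subseteq E:\ I+f\text{ is a basis}}w^I .
\]
If $f$ were added to $\cN$, its marginal would be $\rho_f/(1+\rho_f)$.

We use the sampling lemma of Karger, Klein, and Tarjan \cite{KKT95,Kar98} in the following form.

\begin{lemma}\label{lem:kkt}
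Let $X$ be an ordered subset of a matroid of rank $k$, and let $Y$ contain each $f\in X$ independently with probability $q_f$.
Let $X'$ be the set of $f\in X$ not spanned by the members of $Y$ that precede $f$.
Then $\E\sum_{f\in X'}q_f\le k$.
\end{lemma}

\begin{proof}
The events $f\in X'$ and $f\in Y$ are independent, so the expectation equals $\E|X'\cap Y|$.
The set $X'\cap Y$ is independent in the matroid.
\end{proof}

Given $Y$, one greedy pass computes $X'$ with $O(|X|)$ operations.

\subsection{Log-concave polynomial and distribution}

For a distribution $\nu$ over the bases of an instance, let $g_\nu(z):=\sum_B\nu(B)z^B$.
If $z\ge0$ and $g_\nu(z)>0$, let $\nu^z(B):=\nu(B)z^B/g_\nu(z)$.
We abbreviate $g:=g_\mu$.

\begin{proposition}[\cite{AOV18,BH20}]\label{prop:lc}
The function $\log g$ is concave on $\{z\in\R_{\ge0}^E: g(z)>0\}$.
\end{proposition}

At a point $z$ of this set, define
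\[
  R_f:=\partial_f\log g,\qquad x_f:=z_fR_f,\qquad \Psi_{fe}:=-z_e\,\partial_e\log R_f .
\]
Here $x_f$ is the marginal of $f$ under $\mu^z$.
We have $R_f>0$ even if $z_f=0$, because $f$ is not a loop and the support of $z$ is spanning.

\begin{lemma}\label{lem:hess}
The following hold.
\begin{enumerate}
\item[(a)] The matrix $N_{fe}:=\sqrt{x_f/x_e}\,\Psi_{fe}$, indexed by the support of $z$, is symmetric and satisfies $0\preceq N\preceq \mathrm{Id}$. The covariance matrix of $\mu^z$ is at most $\diag(x)$ in the semidefinite order.
\item[(b)] For all $e,f\in E$ we have $|\Psi_{fe}|\le x_e$. Moreover, $\sum_e\Psi_{fe}=1$ and $\sum_{e:\,x_e>0}\Psi_{fe}^2/x_e\le1$.
\item[(c)] If $x_e<1$, setting $z_e$ to $0$ multiplies $g$ by $1-x_e$ and $R_f$ by $1+\Psi_{fe}/(1-x_e)$. If $x_e>0$, replacing $g$ by $\partial_eg$ multiplies $R_f$ by $1-\Psi_{fe}/x_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
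Let $M:=-\nabla^2\log g\succeq0$. Then $\Psi_{fe}=z_eM_{fe}/R_f$, and $M_{ff}=R_f^2$ since $g$ is multiaffine.
Thus $N_{fe}=z_fz_eM_{fe}/\sqrt{x_fx_e}$, and $N\succeq0$.
The covariance matrix has entries $z_e\partial_ex_f$, so on the support of $z$ it equals $\diag(\sqrt x)(\mathrm{Id}-N)\diag(\sqrt x)$. This proves (a).

The first claim of (b) is $|M_{fe}|\le\sqrt{M_{ff}M_{ee}}$; it is the factor-two correlation bound known from \cite{HSW22}.
The second is Euler's identity, as $R_f$ is homogeneous of degree $-1$.
If $z_f>0$, the third is the inequality $(N^2)_{ff}\le N_{ff}=x_f$, and the case $z_f=0$ follows by continuity.

For (c), use that $g$ and $\partial_fg$ are affine in $z_e$, with $z_e\partial_eg=x_eg$ and $z_e\partial_e\partial_fg=(x_e-\Psi_{fe})\partial_fg$.
\end{proof}

The lemma also applies to an outside element $f$ that is not a loop.
Add to $g$ the terms $w^Bz^B/Z(\cN)$ for the bases $B\subseteq E+f$ that contain $f$, and keep $z_f=0$.
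When $z=1$ on $E$, we then have $R_f=\rho_f(\cN)$.

\begin{lemma}\label{lem:contract}
Let $f$ be an outside element and $1\le j\le k$. Let $I$ be a uniformly random $(k-j)$-subset of $B\sim\mu$. Then
\[
  \E\,\rho_f(\cN/I)=\frac jk\,\rho_f(\cN),\qquad \E\,\rho_f(\cN/I)^2\le\frac jk\,\rho_f(\cN)^2 .
\]
\end{lemma}

\begin{proof}
The odds of a loop are zero, so assume that $f$ is not a loop.
For $j=k-1$, we contract an element $e$ chosen with probability $x_e/k$, and the odds are multiplied by $1-\Psi_{fe}/x_e$.
By Lemma~\ref{lem:hess}(b), this factor has mean $(k-1)/k$ and second moment at most $(k-2+1)/k$.
The general case follows by contracting one element at a time.
\end{proof}

\subsection{Down-up walk}

For a distribution $\nu$ over bases, let $\nu^{(i)}$ be the law of a uniformly random $i$-subset of $B\sim\nu$.
Iterating \cite[Lemma 11]{CGM21} gives the following.

\begin{proposition}\label{prop:cgm}
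For every instance, every $\nu$ and $1\le i\le k$, we have $\KL{\nu^{(i)}}{\mu^{(i)}}\le\frac ik\KL\nu\mu$.
\end{proposition}

The \emph{down-up walk with block size $j$} keeps a uniformly random $(k-j)$-subset $I$ of the current basis, and completes it with a sample from $\cN/I$.
By Proposition~\ref{prop:cgm} and data processing, a step multiplies the relative entropy to $\mu$ by at most $1-j/k$.
If the walk starts at a maximum-weight basis, the initial relative entropy is at most $k\log m$.

Let $d(a,b):=a\log(a/b)-a+b\ge0$. The case $i=1$ is known as entropic independence \cite{AJKPV22}, and reads
\begin{align}\label{eq:EI}
  \sum_{f\in E}d(\nu_f,\mu_f)\le\KL\nu\mu .
\end{align}
Taylor's formula gives $d(a,b)=(a-b)^2\int_0^1\frac{1-u}{b+u(a-b)}\,du$. Hence, for $a\in[0,1]$ and $b\in(0,1]$,
\begin{align}\label{eq:d}
  (a-b)^2\max\Big\{\frac12,\ \log\frac1b-1\Big\}\le d(a,b)\le\frac{(a-b)^2}{b}.
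\end{align}
We also use $d(a,b)\ge(\sqrt a-\sqrt b)^2\ge b/2-a$.

\section{Our algorithm}\label{sec:algo}

This section proves Theorem~\ref{thm:bases}.
Section~\ref{sec:pool} analyses a walk on sparsified domains, without assuming that its sampling rates are well chosen.
Section~\ref{sec:learn} learns good rates with the help of a detector, and Section~\ref{sec:detect} implements the detector.
The errors and the running time are added up in Section~\ref{sec:total}.

Enlarging $\ell$ by a constant factor, we assume that it is an integer, that $2^\ell\ge n/\eps$, and that it exceeds a sufficiently large absolute constant.
The case $r=1$ is trivial, so let $r\ge2$. We fix
\[
  \delta:=\ell^{-20},\qquad D:=\Big\lceil\exp\sqrt{\log r\,\log\ell}\,\Big\rceil
\]
for the whole recursion.
An instance of rank $k$ has \emph{level} $\lceil\log_Dk\rceil$, so level $0$ means rank $1$.

There are two mutually recursive samplers. One is \Sample{} (Algorithm~\ref{alg:sample} below), and the other is \Walk.
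On an instance of rank $k$ and level $h\ge1$, \Walk{} starts at a maximum-weight basis and runs $\ell^4\lceil k/D^{h-1}\rceil$ steps of the down-up walk with block size $D^{h-1}$.
Each step is a call to \Sample{} at level $h-1$.
If these calls are exact, then by Proposition~\ref{prop:cgm} and Pinsker's inequality the output is within total variation distance $\exp(-\ell^2)$ of $\mu$.

\subsection{A walk on sparsified domains}\label{sec:pool}

Fix an instance $\cN$ and a maximum-weight basis $B^*$.
A \emph{rate vector} is a vector $p\in\{1,2^{-1},\dots,2^{-\ell}\}^E$ that equals $1$ on $B^*$.

\begin{definition}
A \emph{pool} for a basis $B$ is a random set $P\supseteq B$ containing each $f\notin B$ independently with probability $p_f$.
Give every $f\in E$ the weight $w_f/p_f$, and let $\cN_P$ be the restriction to $P$ with these weights.
The \emph{pool walk} moves from $B$ to $B'$ by drawing a pool $P$ for $B$ and then sampling $B'$ from $\cN_P$.
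\end{definition}

If $B\sim\mu$, then the distribution of $\cN_P$ is the conditional law of $B$ given $P$. So $\mu$ is stationary. Let
\[
  U=U(p):=\{f\in E:\ p_f<1\text{ and }\mu_f>\delta p_f\}
\]
be the set of elements whose rates are too low. We call $p$ \emph{adequate} if $U=\varnothing$.
The elements of $E\setminus P$, with weights $w_f/p_f$, are outside elements of $\cN_P$.
For a step that starts from $B\sim\nu$, define
\[
  \sigma_f:=\E\big[\mathbf 1[f\notin P]\min\{1,\rho_f(\cN_P)\}\big],\qquad \kappa:=\sum_{f\in U}\mu_f\sigma_f .
\]
The quantity $\kappa$ measures how much of $U$ is exposed by the pool.

\begin{fact}\label{fact:enter}
If $p_f<1$, then $\frac12p_f\sigma_f\le\Pr[f\in B'\setminus B]\le2p_f\sigma_f$. Consequently, $\sum_fp_f\sigma_f\le2k$.
\end{fact}

\begin{proof}
Condition on $B\not\ni f$ and on $P\setminus\{f\}$, and let $\rho=\rho_f(\cN_{P\setminus\{f\}})$.
Then $f$ enters the basis with probability $p_f\rho/(1+\rho)$, while the contribution to $\sigma_f$ is $(1-p_f)\min\{1,\rho\}$.
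Now use $p_f\le1/2$. For the last claim, note that $\sigma_f=0$ if $p_f=1$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $p$ be any rate vector and $\nu$ any distribution over bases. If $B\sim\nu$ and $\nu'$ is the law of $B'$, then
\[
  \KL{\nu'}\mu\le(1-\ell^{-4})\KL\nu\mu+\ell\,\E|B\cap U|+\frac{2\kappa}{\delta}+\exp(-\ell^3/4).
\]
\end{lemma}

\begin{proof}
Write $s:=\KL\nu\mu$, $\Gamma(z):=\log(g_\nu(z)/g(z))$ and $\tilde z_f:=\mathbf 1[f\in P]/p_f$.
A given pool $P$ has probability $g_\nu(\tilde z)\prod_{f\in P}p_f\prod_{f\notin P}(1-p_f)$. By data processing,
\begin{align}\label{eq:dpi}
  \KL{\nu'}\mu\le\E\,\Gamma(\tilde z).
\end{align}
We bound the right side by revealing $P$ gradually. This process is used only in the analysis.

\medskip\noindent\emph{The process.}
For $p_f<1$, put $t_f:=\ell-\log(1/p_f)\ge0$. If such an $f$ is not in $B$, let it \emph{die} at time $t_f+\xi_f$, where the $\xi_f$ are independent exponential variables of mean $1$.
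The elements alive at time $\ell$ form the pool $P$.

Call $f$ \emph{light} if $p_f<1$ and $f\notin U$.
An observer, who does not know $B$, watches each light $f$ from time $t_f$ until it dies, or is \emph{frozen} by the rules below, or time $\ell$ is reached.
Let $W$ be the set of elements currently watched.
Put $z_f(t):=0$ if $f$ has been seen to die. Otherwise, let $z_f(t)$ be the exponential of the length of time for which $f$ has been watched.

The rules depend only on past observations, so the likelihood of the observations, as a function of $B$, is proportional to $z(t)^B$.
Hence the conditional law of $B$ is $\nu^{z(t)}$. Denote its marginals by $y_f$.
From the observer's point of view, each $e\in W$ dies at rate $1-y_e$, and $\dot z_e=z_e$ until then.
The quantities $R,x,\Psi,N$ refer to $g$ at the point $z(t)$. In particular $R_f(0)=\mu_f$.
Define
\begin{gather*}
  a_t:=\delta\exp(t-\ell),\qquad
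  \Delta_e:=\frac{y_e-x_e}{1-x_e}\ \text{ for }e\in W,\qquad \Delta_e:=0\ \text{ for }e\notin W,\\
  \bar R_f(t):=R_f(0)\exp\Big(-\int_0^t\sum_e\Psi_{fe}\Delta_e\Big),\qquad \cE_f:=R_f/\bar R_f .
\end{gather*}
For light $f$ and $t\ge t_f$ we have $z_f\mu_f\le a_t$. Freezing is permanent, and the rules are as follows.
\begin{enumerate}
\item[(R1)] A light element $f$ is frozen at the first time $t\ge t_f$ at which $x_f\ge\sqrt{a_t}$.
\item[(R2)] As soon as $|\log\cE_f|\ge1/\ell$ for some $f$, all light elements not seen to die are frozen.
\end{enumerate}
So $x_e\le\sqrt{a_t}\le\sqrt\delta$ and $|\Delta_e|\le1$ for $e\in W$.
The process is deterministic between its at most $m$ observed deaths, and the quantities below are bounded.
Their expectations can therefore be computed by integrating their drifts.

\medskip\noindent\emph{Step 1: rule (R2) is rarely used.}
For $e\in W$, let $u_{fe}:=\Psi_{fe}/(1-x_e)$. Lemma~\ref{lem:hess}(b) gives $|u_{fe}|\le2\sqrt\delta$ and $\sum_{e\in W}u_{fe}^2\le2\sqrt\delta$.
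By Lemma~\ref{lem:hess}(c), the death of $e$ multiplies $\cE_f$ by $1+u_{fe}$. Between deaths,
\[
  \frac{d}{dt}\log\cE_f=-\sum_{e\in W}\Psi_{fe}(1-\Delta_e)=-\sum_{e\in W}(1-y_e)u_{fe}.
\]
For $q=\pm\ell^4$ we have $|qu_{fe}|\le1$, so the drift of $\cE_f^q$ is
\[
  \cE_f^q\sum_{e\in W}(1-y_e)\big((1+u_{fe})^q-1-qu_{fe}\big)\le O(q^2\sqrt\delta)\,\cE_f^q\le\cE_f^q/\ell .
\]
Thus $\exp(-t/\ell)\cE_f^q$ is a nonnegative supermartingale starting at $1$.
By the maximal inequality and a union bound,
\begin{align}\label{eq:halt}
  \Pr[\text{(R2) is used}]\le2m\exp(1-\ell^3)\le\exp(-\ell^3/2).
\end{align}
The jumps are small and nothing moves after (R2). Hence $|\log\cE_f|\le2/\ell$ always holds.

\medskip\noindent\emph{Step 2: the observer does not learn too much.}
By Lemma~\ref{lem:hess}(c) and the same identity for $g_\nu$, the drift of $\Gamma(z(t))$ is
\[
  \Lambda:=\sum_{e\in W}\Big(y_e-x_e+(1-y_e)\log\frac{1-y_e}{1-x_e}\Big)=\sum_{e\in W}d(1-y_e,1-x_e).
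\]
The definition of $\nu^z$ and $\mu^z$ gives $S(t):=\E\,\KL{\nu^{z(t)}}{\mu^{z(t)}}=s-\E\,\Gamma(z(t))$.
So $S'=-\E\Lambda$, and $\int_0^\ell\E\Lambda\le s$.
For $e\in W$, \eqref{eq:d} gives
\[
  \frac{\Delta_e^2}{4}\le d(1-y_e,1-x_e)\le\frac{d(y_e,x_e)}{(1-x_e)(\log(1/x_e)-1)}\le\frac{3\,d(y_e,x_e)}{\log(1/a_t)} .
\]
Apply \eqref{eq:EI} to $\mu^{z(t)}$, which is itself the distribution of an instance. We get $S'(t)\ge-3S(t)/(\log(1/\delta)+\ell-t)$.
Integrating gives $S(\ell)\ge(1+\ell/\log(1/\delta))^{-3}s\ge\ell^{-3}s$. With $z^*:=z(\ell)$, this means
\begin{align}\label{eq:leak}
  \E\,\Gamma(z^*)\le(1-\ell^{-3})s .
\end{align}

\medskip\noindent\emph{Step 3: few elements are frozen.}
Let $v_f:=\sqrt{z_f\bar R_f}-\sqrt{z_f\mu_f}$ if $f$ is not frozen, and $v_f:=0$ otherwise.
Put $\Phi:=\|v\|_2^2$, so that $\Phi(0)=0$.
Let $b_f:=\sqrt{z_f\mu_f}$, $\Delta:=\diag(\Delta_f)$ and $C:=\diag(\sqrt{\cE_f})$, all indexed by the support of $z$.

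We compute the drift of $\Phi$, ignoring freezing for now.
For $f\in W$, the growth and the possible death of $z_f$ together contribute $y_fv_f^2$.
The continuous change of $\bar R_f$ contributes $-v_f\sqrt{z_f\bar R_f}\sum_e\Psi_{fe}\Delta_e$.
We have $\sqrt{x_f}\,\Psi_{fe}=N_{fe}\sqrt{x_e}$, and $\sqrt{x_e}=\sqrt{\cE_e}\,(v_e+b_e)$ for $e\in W$. So the drift equals
\[
  \sum_{f\in W}y_fv_f^2-v^{\mathsf T}C^{-1}NC\Delta(v+b).
\]
Here $y_f\le\Delta_f+2\sqrt\delta$ for $f\in W$. Also $\|C^{-1}NC-N\|=O(1/\ell)$, and $\|\Delta b\|_2^2\le4a_t\Lambda$ by Step 2.
Since $\|\mathrm{Id}-N\|\le1$ and $\|\Delta\|\le1$, the drift is at most
\[
  v^{\mathsf T}(\mathrm{Id}-N)\Delta v+O(1/\ell)\Phi+2\sqrt{\Phi\cdot4a_t\Lambda}\ \le\ (1+O(1/\ell))\Phi+4\ell a_t\Lambda .
\]
As $\dot a_t=a_t$, the drift of $\Phi/a_t$ is at most $O(1/\ell)\,\Phi/a_t+4\ell\Lambda$.

Freezing never increases $\Phi$.
When (R1) freezes $f$, we have $z_f\bar R_f\ge\exp(-2/\ell)\sqrt{a_t}$ and $z_f\mu_f\le a_t$.
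So $\Phi$ drops by at least $\sqrt{a_t}/2$, and $\Phi/a_t$ drops by at least $1/(2\sqrt\delta)$.
Let $n_t$ count the elements frozen by (R1) up to time $t$.
Gr\"onwall's inequality, applied to $\E[\Phi/a_t+n_t/(2\sqrt\delta)]$, bounds this expectation at time $\ell$ by $O(\ell)\int_0^\ell\E\Lambda=O(\ell s)$.
Let $F$ be the final set of frozen elements. Using \eqref{eq:halt}, we obtain
\begin{align}\label{eq:frozen}
  \E\,\Phi(\ell)=O(\ell\delta s),\qquad \E|F|\le O(\ell\sqrt\delta\,s)+2^\ell\exp(-\ell^3/2).
\end{align}

\medskip\noindent\emph{Step 4: revealing the rest.}
The vectors $z^*$ and $\tilde z$ agree outside $U\cup F$, and $1\le z_f^*\le1/p_f$ on $U\cup F$.
Given all deaths up to time $\ell$, watched or not, the law of $B$ is $\nu^{\tilde z}$, and $z^*$ is determined. Therefore
\begin{align}\label{eq:nu-part}
  \E\log\frac{g_\nu(\tilde z)}{g_\nu(z^*)}
  =\E\log\frac{\tilde z^B}{(z^*)^B}-\E\,\KL{\nu^{\tilde z}}{\nu^{z^*}}
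  \le\ell\,\E|B\cap U|+\ell\,\E|F| .
\end{align}

It remains to bound $\log(g(z^*)/g(\tilde z))$.
For $f\notin P$, write $\rho_f=\rho_f(\cN_P)$, so that $R_f(\tilde z)=p_f\rho_f$.
We claim that also $R_f(\tilde z)\le k$.
Let $K\subseteq B^*$ be such that $K+f$ is the fundamental circuit of $f$. Every $e\in K$ has $w_e\ge w_f$ and $\tilde z_e=1$.
For each basis $I+f$ with $f\notin I$, some $e\in K$ is not spanned by $I$, and then $I+e$ is a basis.
Hence $R_f(\tilde z)\le\sum_{e\in K}R_e(\tilde z)\le k$, as claimed.

Let $V:=F\cup\{f\in U\setminus P:\rho_f>1\}$. Obtain $\hat z$ from $z^*$ by multiplying the coordinates in $V$ by $\exp(-3\ell)$.
Jensen's inequality under $\mu^{z^*}$ gives
\[
  \log\frac{g(z^*)}{g(\hat z)}\le3\ell\sum_{f\in V}x_f(\ell)\le3\ell\Big(|F|+4\Phi(\ell)+4\sum_{f\in V\cap U}\mu_f\Big),
\]
where we used $x_f=\cE_f(v_f+\sqrt{\mu_f})^2\le4v_f^2+4\mu_f$ for $f\in U$.
The last sum has expectation at most $\kappa$.
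Next, Proposition~\ref{prop:lc} gives
\[
  \log\frac{g(\hat z)}{g(\tilde z)}\le\sum_f(\hat z_f-\tilde z_f)R_f(\tilde z)\le\sum_{f\in(U\cup F)\setminus P}\hat z_fR_f(\tilde z)\le|F|+\sum_{f\in U\setminus P}p_f\min\{1,\rho_f\}.
\]
For the last inequality, a term with $f\in V$ is at most $\exp(-3\ell)2^\ell k\le2^{-\ell}\le p_f$, and any other term equals $p_f\rho_f$ with $\rho_f\le1$.
Since $p_f<\mu_f/\delta$ on $U$, the final sum has expectation at most $\kappa/\delta$.

Adding these two bounds to \eqref{eq:leak} and \eqref{eq:nu-part} yields
\[
  \E\,\Gamma(\tilde z)\le(1-\ell^{-3})s+\ell\,\E|B\cap U|+(4\ell+1)\E|F|+12\ell\,\E\,\Phi(\ell)+(12\ell+1/\delta)\kappa .
\]
By \eqref{eq:frozen}, the third and fourth terms total at most $O(\ell^{-8})s+\exp(-\ell^3/4)$. The lemma follows from \eqref{eq:dpi}.
\end{proof}

The same process shows that an adequate pool preserves odds.

\begin{lemma}\label{lem:stable}
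Let $p$ be adequate and let $P$ be a pool for $B\sim\mu$. Let $f$ be an outside element of $\cN$, whose weight is left unchanged.
With probability at least $1-\exp(-\ell^3/2)$,
\[
  \exp(-1/\ell)\,\rho_f(\cN)\le\rho_f(\cN_P)\le\exp(1/\ell)\,\rho_f(\cN).
\]
\end{lemma}

\begin{proof}
We may assume that $f$ is not a loop.
Run the process above with $\nu=\mu$, keeping $z_f=0$ and including $f$ in rule (R2). Step 1 still gives \eqref{eq:halt}.
Now $\Delta=0$, so $\cE_e=R_e/R_e(0)$ for every $e$.
Suppose that (R2) is not used. Then every light $e$ has $x_e\le\exp(1/\ell)a_t<\sqrt{a_t}$ for $t\ge t_e$, so nothing is frozen.
As $U=\varnothing$, we get $z(\ell)=\tilde z$, and therefore $\rho_f(\cN_P)/\rho_f(\cN)=\cE_f(\ell)$.
\end{proof}

\subsection{Learning the rates}\label{sec:learn}

A \emph{detector} receives $\cN$, $p$ and a pool $P$, and returns a random set $G\subseteq E\setminus P$ such that
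\begin{align}
  \Pr[f\in G]&\ge\ell^{-2}\min\{1,\rho_f(\cN_P)\}\quad\text{for all }f\in E\setminus P,\label{eq:D1}\\
  \E\sum_{f\in G}p_f&\le2k+3\sum_{f\in E\setminus P}p_f\min\{1,\rho_f(\cN_P)\}.\label{eq:D2}
\end{align}
Algorithm~\ref{alg:sample} starts with tiny rates and doubles the rates of detected elements.
Each phase restarts the walk with fresh randomness, so the rates never depend on the walk that uses them.

\begin{algorithm}[ht]
\caption{$\Sample(\cN)$}\label{alg:sample}
\lIf{$k=1$}{return a basis $\{f\}$ with probability proportional to $w_f$}
find $B^*$; set $p_f=1$ on $B^*$ and $p_f=2^{-\ell}$ elsewhere; let $J=\ell^8$\;
\For{each of $\ell^{46}$ phases}{
  choose $j\in\{0,\dots,J-1\}$ uniformly, and run $j$ steps of the pool walk from $B^*$, sampling from each pool with \Walk\;
  draw a pool $P$ for the current basis, and run the detector to get $G$\;
  \lIf{$\sum_{f\in G}p_f\le\ell^{41}k$}{double $p_f$ for every $f\in G$}
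}
run $J$ steps of the pool walk from $B^*$ in the same way, and return the final basis together with $p$\;
\end{algorithm}

In every execution we have $\sum_fp_f\le k+1+\ell^{87}k$. Thus every pool has expected size at most $\ell^{88}k$, however accurate the recursive calls are.

Call an output of \Walk{} \emph{ideal} if its law is $\mu$.
Call an output $(B,p)$ of \Sample{} \emph{ideal} if $p$ is always adequate and, given $p$, the law of $B$ is $\mu$.
At rank $1$ no rates are needed, and the output is ideal.

\begin{lemma}\label{lem:learn}
Suppose that the calls to \Walk{} in Algorithm~\ref{alg:sample} are ideal, and that the detector satisfies \eqref{eq:D1} and \eqref{eq:D2}.
Then the output is within total variation distance $\exp(-\ell^2)$ of an ideal one.
\end{lemma}

\begin{proof}
Fix $p$, and let $B_0=B^*,B_1,\dots,B_J$ be the pool walk.
Let $s_j$ be the relative entropy of the law of $B_j$ to $\mu$.
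Let $\kappa_j$ be the value of $\kappa$ for the step from $B_j$, and put $\bar\kappa:=\sum_{j<J}\kappa_j$.
Since $B^*\cap U=\varnothing$ and $p_f<\mu_f/\delta$ on $U$, Fact~\ref{fact:enter} gives $\E|B_j\cap U|\le2\bar\kappa/\delta$ for all $j\le J$.
Iterating Lemma~\ref{lem:step} from $s_0\le k\log m$, we get
\begin{align}\label{eq:sJ}
  s_J\le3\ell^{29}\bar\kappa+\exp(-\ell^3/5).
\end{align}
If $p$ is adequate, then $\bar\kappa=0$, and Pinsker's inequality gives $\DTV{\mu}{B_J}\le\exp(-\ell^3/10)$.
It remains to show that the final $p$ is adequate with high probability.

Suppose that a phase begins with $U\ne\varnothing$, and let $A:=\sum_{f\in U}\mu_f\ge\delta2^{-\ell}$.
By \eqref{eq:EI} and $d(a,b)\ge b/2-a$,
\[
  s_J\ge A/2-\E|B_J\cap U|\ge A/2-2\bar\kappa/\delta .
\]
Together with \eqref{eq:sJ}, this forces $\bar\kappa\ge\ell^{-30}A$.
By \eqref{eq:D1} and the uniform choice of $j$,
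\[
  \E\sum_{f\in G\cap U}\mu_f\ge\ell^{-2}\bar\kappa/J\ge\ell^{-40}A .
\]
By \eqref{eq:D2} and Fact~\ref{fact:enter}, we have $\E\sum_{f\in G}p_f\le8k$. So the update is skipped with probability at most $8\ell^{-41}$.
The elements of $U$ whose rates are actually doubled thus have expected total marginal at least $(\ell^{-40}-8\ell^{-41})A\ge\ell^{-41}A$.

Consider the potential $\Pi(p):=\sum_{f\in U(p)}\mu_f\log_2(1/p_f)\le\ell A$.
Doubling the rate of $f\in U$ lowers $\Pi$ by at least $\mu_f$, and no element ever joins $U$.
So each phase multiplies $\E\Pi$ by at most $1-\ell^{-42}$, and at the end $\E\Pi\le k\ell\exp(-\ell^4)$.
An inadequate $p$ has $\Pi\ge\delta2^{-\ell}$.
By Markov's inequality, the final $p$ is inadequate with probability at most $\exp(-\ell^3)$.
\end{proof}

\subsection{A fast implementation of the detector}\label{sec:detect}

The detector first builds a binary tree by calling Algorithm~\ref{alg:tree} on $\cN_P$.
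The elements of $E\setminus P$ play no part in this construction.

\begin{algorithm}[ht]
\caption{$\Tree(\cN')$}\label{alg:tree}
create a node $v$ with instance $\cN_v=\cN'$, of rank $k_v$\;
\eIf{$k_v=1$}{
  choose $\theta_v$ uniformly between $0$ and the total weight of $\cN_v$\;
}{
  \For{$j=\lfloor k_v/2\rfloor$ and, independently, $j=\lceil k_v/2\rceil$}{
    draw $B$ by $\Walk(\cN_v)$, choose a uniform $(k_v-j)$-subset $I\subseteq B$, and let $\cN''=\cN_v/I$\;
    \If{$j>1$ and $\cN''$ has lower level than $\cN_v$}{
      get $(B'',p'')$ from $\Sample(\cN'')$, draw a pool $P''$ for $B''$ with rates $p''$, and replace $\cN''$ by $\cN''_{P''}$\;
    }
    attach $\Tree(\cN'')$ as a child of $v$, and store $I$ on the new edge\;
  }
}
\end{algorithm}

Let $I_v$ be the union of the sets stored on the path from the root to $v$. It is independent in $\cN$ and has size $k-k_v$.
There are $k$ leaves, and the set $I_v$ of each leaf spans a hyperplane of $\cN$.
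We say that $f\in E\setminus P$ is \emph{hit} at a leaf $v$ if
\[
  I_v+f\text{ is independent in }\cN\quad\text{and}\quad w_f/p_f\ge\theta_v .
\]
Given everything except the thresholds, these events are independent over the leaves, and they have probabilities $\min\{1,\rho_f(\cN_v)\}$.

\begin{lemma}\label{lem:hit}
Suppose that all calls to \Walk{} and \Sample{} made by \Tree{} are ideal.
For $f\in E\setminus P$ and $\rho=\rho_f(\cN_P)$,
\[
  \ell^{-2}\min\{1,\rho\}\le\Pr[f\text{ is hit at some leaf}]\le3\min\{1,\rho\}+2^{-\ell}.
\]
\end{lemma}

\begin{proof}
Call a replacement by a pool \emph{bad} if it violates the conclusion of Lemma~\ref{lem:stable} for $f$.
Let $Y_v:=\rho_f(\cN_v)$ if no replacement on the way to $v$ is bad, and $Y_v:=0$ otherwise.
Expose the tree in at most $\ell$ generations, performing in each generation first the contractions and then the replacements.
Let $\Sigma$ and $Q$ be the sums of $Y_v$ and of $Y_v^2$ over the current leaves. Initially $\Sigma=\rho$ and $Q=\rho^2$.

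Given the past, the contractions of a generation are independent.
By Lemma~\ref{lem:contract}, the new values $\Sigma',Q'$ satisfy, conditionally on the past,
\[
  \E\Sigma'=\Sigma,\qquad \E Q'\le Q,\qquad \mathrm{Var}\,\Sigma'\le Q .
\]
A replacement multiplies $Y_v$ by at most $\exp(1/\ell)$. By Lemma~\ref{lem:stable}, the conditional mean of this factor is at least $\exp(-2/\ell)$.
So for the complete tree,
\[
  \exp(-2)\rho\le\E\Sigma\le3\rho,\qquad \E\Sigma^2\le\exp(2)(1+\ell)\rho^2 .
\]
By the Paley--Zygmund inequality, $\Sigma\ge\rho/15$ with probability $\Omega(1/\ell)$.
Given everything except the thresholds, $f$ is hit with probability at least $1-\exp(-\Sigma)$. This proves the lower bound.

If no replacement is bad, the same conditional probability is at most $\Sigma$.
Some replacement is bad with probability at most $2k\exp(-\ell^3/2)\le2^{-\ell}$. This proves the upper bound.
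\end{proof}

Testing every element at every leaf would cost $mk$ queries. We avoid this with the following observation.
Order $E\setminus P$ by decreasing $w_f/p_f$, breaking ties in a fixed way.
Say that $f$ is hit \emph{below} $v$ if it is hit at a leaf of the subtree of $v$.

\begin{fact}\label{fact:span}
Let $T$ be a set of elements that precede $f$ and are not hit below $v$.
If $I_v\cup T$ spans $f$, then $f$ is not hit below $v$.
\end{fact}

\begin{proof}
Let $u$ be a leaf below $v$ with $\theta_u\le w_f/p_f$.
Every member of $T$ also meets this threshold, so it must be spanned by $I_u$.
Since $I_v\subseteq I_u$, the set $I_u$ spans $f$.
\end{proof}

An \emph{exit} of a node $v$ of level $h\ge1$ is a descendant of level less than $h$ whose parent has level $h$.
Each leaf below $v$ lies below exactly one exit.
The exits have rank at least $D^{h-1}/2$, and their ranks sum to $k_v\le D^h$. So there are at most $2D$ of them.
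Algorithm~\ref{alg:scan} takes a sorted list $X\subseteq E\setminus P$, and is called with $I_v$ contracted in the data structure.

\begin{algorithm}[ht]
\caption{$\Scan(v,X)$}\label{alg:scan}
\lIf{$v$ is a leaf}{test each $f\in X$, report those that are hit, and return}
\For{$i=0,1,\dots,\ell$}{
  move each element of $X$ to a new list $Y$, independently with probability $2^{i-\ell}$\;
  \For{each exit $u$ of $v$}{
    contract $I_u\setminus I_v$, call $\Scan(u,Y)$ on a copy of $Y$, and undo the contraction\;
    report the elements found by this call, and remove them from $Y$\;
  }
  remove from $X$ every $f$ that is spanned by $I_v$ and the members of $Y$ preceding $f$\;
}
\end{algorithm}

\begin{lemma}\label{lem:scan}
Fix the tree and its thresholds, and let $v$ have level $h$.
Then $\Scan(v,X)$ reports exactly the elements of $X$ that are hit below $v$.
Its expected number of operations is $O(\ell^2D|X|)+D^{h+1}\ell^{2h+3}$.
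\end{lemma}

\begin{proof}
We use induction on $h$. In this proof, ``hit'' means hit below $v$.
After the inner loop, $Y$ contains no hit element. By Fact~\ref{fact:span}, the last line never removes a hit element.
Round $\ell$ moves all remaining elements to $Y$, so the output is correct.

Let $a$ be the number of hit elements in $X$. We show that, for an absolute constant $c$, the expected cost is at most
\begin{align}\label{eq:scan}
  c\ell|X|+3c\ell hDa+D^{h+1}\ell^{2h+3}.
\end{align}
This suffices since $h\le\ell$, and it is clear for $h=0$.

Let $h\ge1$. Apply Lemma~\ref{lem:kkt} in $\cN/I_v$ to the elements of $X$ that are not hit.
In expectation, at most $2^{\ell-i}k_v$ of them survive round $i$. So in expectation at most $2k_v$ of them are selected in round $i+1$, and at most one in round $0$.
Each hit element is selected once.
The expected total length of the lists $Y$ is therefore at most $a+2(\ell+1)D^h$.

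The passes over $X$ cost at most $c\ell|X|$ in total.
There are at most $2D(\ell+1)$ recursive calls, and setting one up costs $O(D^h+|Y|)$.
Each selected element takes part in at most $2D$ calls.
Each hit element is reported by only one call, so the parameters $a$ of the calls sum to $a$.
By induction, the expected cost is at most
\[
  c\ell|X|+3c\ell D\big(a+2(\ell+1)D^h\big)+3c\ell(h-1)Da+2D(\ell+1)\big(O(D^h)+D^h\ell^{2h+1}\big),
\]
which is at most \eqref{eq:scan} for large $\ell$.
\end{proof}

We can now describe the detector.
\begin{enumerate}
\item Build $\Tree(\cN_P)$.
\item Select each $f\in E\setminus P$ independently with probability $p_f$. Run \Scan{} at the root on the selected elements, and let $T$ be the selected elements that are not hit.
\item In one greedy pass, compute and return the set $G$ of all $f\in E\setminus P$ that are not spanned by the members of $T$ preceding $f$.
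\end{enumerate}

\begin{lemma}\label{lem:detect}
If the calls to \Walk{} and \Sample{} made by \Tree{} are ideal, this procedure satisfies \eqref{eq:D1} and \eqref{eq:D2}.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:span}, $G$ contains every hit element, so \eqref{eq:D1} follows from Lemma~\ref{lem:hit}.
Given the tree and its thresholds, apply Lemma~\ref{lem:kkt} to the elements that are not hit. Their expected contribution to $\sum_{f\in G}p_f$ is at most $k$.
By Lemma~\ref{lem:hit}, the hit elements contribute at most $1+3\sum_{f\notin P}p_f\min\{1,\rho_f(\cN_P)\}$ in expectation.
\end{proof}

\subsection{Error and running time}\label{sec:total}

\begin{proof}[Proof of Theorem~\ref{thm:bases}]
We run \Sample{} on $\cM$ with weights $\lambda$, and output the basis that it returns.
The recursion is well founded.
At level $h$, \Walk{} calls only \Sample{} at level $h-1$.
Including the calls made by its detector, \Sample{} calls \Walk{} at levels at most $h$, and \Sample{} at levels below $h$.
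The input has level
\[
  H\le1+\sqrt{\log r/\log\ell},\qquad\text{and}\qquad D^H\le rD .
\]

\emph{Running time.}
Let $L$ be a sufficiently large fixed power of $\ell$, and count each oracle operation as one step.
We prove two bounds on the expected cost by induction on $h$.
\begin{enumerate}
\item[(i)] On an instance of level at most $h$ with $m$ elements, \Sample{} costs at most $Lm+D^{h+1}L^{10h}$.
\item[(ii)] For $h\ge1$, on a random instance of level $h$ and expected size at most $LD^h$, each of \Walk{} and \Tree{} costs at most $D^{h+1}L^{10h-5}$.
\end{enumerate}
Bound (i) is clear for $h=0$. Note that (ii) applies to every pool of level $h$.

Let $h\ge1$, and consider an instance of level $h$ with $m$ elements.
\Walk{} makes at most $\ell^4D$ calls to \Sample{} at level $h-1$.
In \Tree, the ranks within a generation sum to at most $D^h$, so the nodes of level $h$ have total rank at most $\ell D^h$.
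Their calls to \Walk{} therefore make at most $4\ell^5D$ calls to \Sample{} at level $h-1$.
Each of the at most $2D$ exits adds at most one call to \Sample{} and one tree on a pool, both at a lower level.
Every call needs $O(\ell m)$ further work.
By induction, each of the two procedures costs at most
\[
  LD\big(m+Lm+2D^hL^{10(h-1)}\big).
\]
This is affine in $m$, so $\E m\le LD^h$ gives (ii).

At level $h$, \Sample{} makes $O(\ell^{54})$ calls to \Walk, \Tree{} and \Scan, with $O(\ell m)$ further work for each.
The first two procedures are called on pools.
The third is called on a list of expected length at most $\sum_fp_f\le LD^h$, so by Lemma~\ref{lem:scan} it also costs at most $D^{h+1}L^{10h-5}$.
This gives (i).

At the top level, the expected cost is at most $Ln+rD^2L^{10H}$. By the choice of $D$, this gives \eqref{eq:time}.

\emph{Error.}
The same count shows that every execution contains at most $D^H\ell^{O(H)}=\exp(O(\ell))$ calls to \Sample{} and \Walk.
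Consider one such call, and replace the calls to \Sample{} and \Walk{} that it makes by ideal ones.
Its output is then within distance $\exp(-\ell^2)$ of an ideal output.
For \Walk{} this was noted at the start of the section, and for \Sample{} it follows from Lemmas~\ref{lem:learn} and~\ref{lem:detect}.

Now couple real and ideal outputs one call at a time.
By induction over the recursion, the error of a call is at most $\exp(-\ell^2)$ times the above bound on the number of calls that it generates, itself included.
The total error is thus at most $\exp(O(\ell)-\ell^2)\le\eps$.
\end{proof}

\section{From bases to independent sets}\label{sec:ind}

The polarization used in \cite{ALOVV21,CGZZ24} attaches to an independent set a factor that depends on its size, whereas Theorem~\ref{thm:bases} needs product weights.
We instead add many free elements and resample the total size.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
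Take $\ell$ as in Section~\ref{sec:algo}, and compute $r$ greedily.
Let $Y$ be a set of $N:=256(r+\ell)$ new elements of weight $1$.
For $0\le k\le r+N$, let $\cM_k$ be the direct sum of $\cM$ and the free matroid on $Y$, truncated to rank $k$.
Its bases are the sets $S\cup T$ with $S\in\cI$, $T\subseteq Y$ and $|S|+|T|=k$.
Its oracle is that of $\cM$ together with a counter.

Consider the following chain on $\cI$.
From $S$, draw $b\sim\mathrm{Bin}(N,1/2)$, sample a weighted basis $B$ of $\cM_{|S|+b}$, and move to $B\cap[n]$.
To see that $\mu_{\cM,\lambda}$ is stationary, let $S\sim\mu_{\cM,\lambda}$, and let $T\subseteq Y$ be uniform and independent of $S$.
The step resamples $(S,T)$ conditionally on $|S|+|T|$.

Let $Q_k$ be the law of $|B\cap[n]|$ for a weighted basis $B$ of $\cM_k$. Then
\[
  Q_k(i)\propto\binom{N}{k-i}\sum_{S\in\cI:\,|S|=i}\lambda^S,\qquad 0\le i\le r .
\]
By Hoeffding's inequality, $b\in[N/3,2N/3]$ except with probability $2\exp(-N/18)\le2\exp(-14\ell)$.
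Fix such a $b$, and let $b\le k<b+r$. Then $k-i\in[N/4,3N/4]$ for all $0\le i\le r$, and
\[
  Q_{k+1}(i)\propto Q_k(i)\,u(i),\qquad\text{where}\quad u(i):=\frac{N+1}{k-i+1}-1 .
\]
On $[0,r]$, the function $u$ is increasing, at least $1/4$, and $(32/N)$-Lipschitz.
In particular, $Q_{k+1}$ stochastically dominates $Q_k$.
By Lemma~\ref{lem:hess}(a), the variance of $Q_k$ is at most its mean, and hence at most $r$.
So the means of $Q_{k+1}$ and $Q_k$ differ by
\[
  \frac{\mathrm{Cov}_{Q_k}(i,u(i))}{\E_{Q_k}u(i)}\le\frac{128\,r}{N}\le\frac12 .
\]

Run one copy of the chain from $\varnothing$ and another from stationarity.
Use the same $b$ in both, and couple the new sizes monotonically.
If $d_t$ is the expected absolute difference of the sizes after $t$ steps, then $d_0\le r$ and $d_{t+1}\le d_t/2+2r\exp(-14\ell)$.
Thus $d_{3\ell}\le\eps/2$. Once the sizes agree, one more step makes the sets agree.

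We therefore run $3\ell+1$ steps, implementing each by Theorem~\ref{thm:bases} with error $\eps/(6\ell+2)$.
The total error is at most $\eps$.
Each call has $O(n+\ell)$ elements and rank $O(r+\ell)$, so the total expected time is bounded by \eqref{eq:time}.
\end{proof}

\end{document}
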